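\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\done}{\hfill$\square$}
\begin{document}

\title{Spectrum, localization length and localization threshold of exponential random distance matrices: a percolation approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider unit masses at Poisson points of unit density in $\RR^d$, coupled by springs $e^{-r/\epsilon}$, for small $\epsilon$. We prove that the fraction of squared frequencies below $e^{-s/\epsilon}$ equals the density of percolation clusters with connection radius $s$, up to $O(\epsilon\log(1/\epsilon))$. This confirms the low density formula of Amir, Oreg and Imry for $d=1$ and corrects it for $d\ge2$. For $s$ below the percolation radius $s_c$ and $\epsilon$ small enough depending on $s$, the infinite system has pure point spectrum above $e^{-s/\epsilon}$, with exponentially decaying eigenmodes. At most energies between $e^{-s/\epsilon}$ and twice that value, the Green function of a large sample decays at the rate $(\mu(s)+o(1))/\epsilon$, where $\mu$ is a time constant of first passage percolation. For $d\ge2$ and $s>s_c$ the rate is instead exponentially small in $1/\epsilon$. Finally, below $s_c$ the modes of the strong disorder renormalization group approximate true eigenmodes as $\epsilon\to0$.
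\end{abstract}

\maketitle

Masses placed at random and joined by springs that weaken exponentially with distance form a basic model of a disordered solid. The same matrix generates hopping between impurities. Amir, Oreg and Imry \cite{AOI} studied it when the range $\epsilon$ of the springs is small compared with the spacing of the points. Write a squared frequency as $e^{-s/\epsilon}$, and let $V_d$ be the volume of the unit ball. From the leading order of the moments they obtained, for the fraction of modes below that frequency,
\be
C=e^{-V_ds^d/2}, \label{aoi}
\ee
up to a shift of $s$ by $\epsilon\log2$. From a renormalization group (RG) argument they concluded that the modes live on clusters of about $1/C$ masses.

Amir, Krich, Vitelli, Oreg and Imry \cite{AKVOI} later applied the percolation picture of Ref.~\cite{AHL}. They argued, with numerical support, for a delocalization transition near the percolation radius $s=s_c$ when $d>2$, and expected Eq.~(\ref{aoi}) to hold at higher frequencies. Related RG schemes appear in Ref.~\cite{RG}. These arguments are not rigorous. Theorems are available for diffusion and mixing of the hopping process \cite{walk}, and for the spectrum of a fixed finite network as $\epsilon\to0$, which is governed by its minimal spanning tree \cite{Cameron}. Localization is known for Schr\"odinger operators with a Poisson potential \cite{GHK}. None of these theorems gives localization in the spring network, where all the disorder lies in the couplings.

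In this Letter we determine the low density spectrum, prove localization up to the percolation radius, and find the leading order of the localization length. We also show that the radius $s_c$ in the localization theorem cannot be increased. The proofs are in the Supplementary Material (SM).

\emph{Model and relevant percolation quantities.-} Let $X$ be a Poisson process of intensity one in $\RR^d$, $d\ge1$. Put $\beta=1/\epsilon$, $c_{xy}=e^{-\beta|x-y|}$ and $E(s)=e^{-\beta s}$. For $U\subset\RR^d$ let $X_U=X\cap U$, $n(U)=|X_U|$, and
\be
(H_Uu)(x)=\sum_{y\in X_U}c_{xy}\,[u(x)-u(y)],\qquad x\in X_U .
\ee
The entries of $(H_U-z)^{-1}$ are written $G_U(x,y;z)$. For the cube $D=[0,R]^d$ of volume $N=R^d$, the matrix $-H_D$ is that of Ref.~\cite{AOI}, with a Poisson number of points. The infinite system is described by $H=H_{\RR^d}$, the Friedrichs extension from finitely supported functions. ``With high probability'' (whp) refers to $N\to\infty$ at fixed $\epsilon$.

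Join two points when their distance is at most $s$, and call the components \emph{$s$-clusters}. Let $s_c$ be the critical radius for an infinite cluster. It is infinite for $d=1$, and numerically about $1.20$ for $d=2$ and $0.87$ for $d=3$. The density of clusters is
\be
\kappa(s)=\EE\,[1/|\cC_s(0)|],
\ee
where $\cC_s(0)$ is the cluster of a point added at the origin.

For $w,w'\in\RR^d$ let $T_s(w,w')$ be the infimum, over paths from $w$ to $w'$, of the length spent outside the balls of radius $s/2$ around the points of $X$. Gou\'er\'e and Th\'eret \cite{GT} proved that, almost surely and in $L^1$,
\be
\lim_{|w|\to\infty}\frac{T_s(0,w)}{|w|}=\mu(s)\in[0,1],\qquad \mu(s)>0\iff s<s_c . \label{mu}
\ee
They treat $d\ge2$. For $d=1$ the ergodic theorem gives Eq.~(\ref{mu}) with $\mu(s)=e^{-s}$.

\emph{The eigenvalue distribution.-} Let $P_s$ be the spectral projection of $H_D$ onto $[0,E(s)]$, and let $C_N(s)=N^{-1}\EE\,\Tr P_s$. Let $\Pi_s$ be the orthogonal projection onto the functions that are constant on each $s$-cluster of $X_D$.

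\begin{theorem}\label{T1}
There is $K=K(d)$ such that for all $N>0$, $s\ge0$ and $\epsilon\le1/2$,
\be
\frac1N\,\EE\,\Tr(P_s-\Pi_s)^2\le K\epsilon\log\frac1\epsilon .
\ee
Consequently $\limsup_{N\to\infty}|C_N(s)-\kappa(s)|\le K\epsilon\log(1/\epsilon)$.
\end{theorem}

This holds below, at and above $s_c$. For $d=1$ we have $\kappa(s)=e^{-s}$, which is Eq.~(\ref{aoi}). For $d\ge2$, Penrose \cite{Pen91} showed that $\PP(|\cC_s(0)|=1)/\PP(|\cC_s(0)|<\infty)\to1$ as $s\to\infty$. Hence $\kappa(s)\sim e^{-V_ds^d}$, with twice the exponent of Eq.~(\ref{aoi}).

The two formulas also differ at small $s$. With $\rho=V_ds^d$, counting points, pairs and triangles gives $\kappa=1-\rho/2+q_d\rho^2/6+O(\rho^3)$. Here $q_d$ is the probability that two uniform points of the unit ball are within distance one. Equation~(\ref{aoi}) requires $q_d=3/4$, whereas $q_2=1-3\sqrt3/(4\pi)$ and $q_3=15/32$. The leading order of the moments misses this because it only probes $s=O(\epsilon)$.

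\emph{Localization and its threshold.-} Theorem~\ref{T1} does not prevent distant clusters of nearly equal frequency from hybridizing into extended modes. The next result does, at a fixed positive $\epsilon$.

\begin{theorem}\label{T2}
Let $0<s<s_c$ and $0<\delta<\mu(s)$, and put $m=(\mu(s)-\delta)/\epsilon$. For every $\epsilon\le\epsilon_0(d,s,\delta)$ the following hold.

(a) Almost surely $H$ has pure point spectrum in $[E(s),\infty)$, and each eigenmode there obeys $|\psi(x)|\le K_\psi e^{-m|x|}$.

(b) There is $r_N=N^{o(1)}$ such that whp every normalized eigenmode of $H_D$ with eigenvalue at least $E(s)$ obeys $|\psi(x)|\le e^{-m(|x-x_\psi|-r_N)}$ for some center $x_\psi$.
\end{theorem}

To define the localization length, fix distinct $a,b\in(0,1)^d$, let $x,y$ be the points of $X_D$ nearest to $Ra,Rb$, and put
\be
\gamma_N(E)=-\frac{\log|G_D(x,y;E)|}{|x-y|}.
\ee
Let $\langle\cdot\rangle_s$ be the uniform average over $E\in[E(s),2E(s)]$.

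\begin{theorem}\label{T3}
(a) Let $0<s<s_c$ and $\delta>0$. For every sufficiently small $\epsilon$, whp
\be
\big\langle\,|\epsilon\gamma_N-\mu(s)|\,\big\rangle_s\le\delta .
\ee
(b) Let $d\ge2$, $s>s_c$ and $\gamma_*=\exp[-(s-s_c)/((d+3)\epsilon)]$. For every sufficiently small $\epsilon$, whp $\langle|\gamma_N|\rangle_s\le\gamma_*$, and $H_D$ has a normalized eigenmode with eigenvalue at least $E(s)$ and $|\psi(x)\psi(y)|\ge e^{-\gamma_*|x-y|}$.
\end{theorem}

In this sense the localization length is asymptotic to $\epsilon/\mu(s)$ below $s_c$, and is at least exponentially large in $1/\epsilon$ above $s_c$. In particular, for $s>s_c$ Theorem~\ref{T2}(b) fails for every rate $m>\gamma_*$. The intuition for $\mu$ is that a spring shorter than $s$ is rigid at energy $E(s)$, while one of length $r>s$ reduces the amplitude by $e^{-\beta(r-s)}$. The vibration follows the chain of springs with the least total loss.

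\emph{Renormalization group modes.-} The RG of Ref.~\cite{AOI} glues the two ends of the stiffest remaining spring. Accordingly, add the springs in order of increasing length. A \emph{merger} occurs when a spring, of length $\ell$, joins two different finite clusters $\cC_1,\cC_2$, of sizes $n_1,n_2$. Its RG mode and eigenvalue are
\be
v=\sqrt{\frac{n_1n_2}{n_1+n_2}}\left(\frac{1_{\cC_1}}{n_1}-\frac{1_{\cC_2}}{n_2}\right),\qquad E_v=\left(\frac1{n_1}+\frac1{n_2}\right)e^{-\beta\ell}.
\ee

\begin{theorem}\label{T4}
Fix $0<s<s_c$ and $r,\delta>0$. With probability tending to one as $\epsilon\to0$, the following holds for every merger of $X$ with $\ell\le s$ and with $\cC_1\cup\cC_2$ meeting the ball $B(0,r)$. The operator $H$ has a normalized eigenmode $\psi$, with eigenvalue $E$, such that $\|\psi-v\|\le\delta$ and $|E/E_v-1|\le\delta$.
\end{theorem}

For a fixed finite network such asymptotics are known \cite{Cameron}. Here the volume is infinite before $\epsilon$ tends to zero.

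\emph{Physical implications.-} The mean return probability of the hopping particle is $N^{-1}\EE\,\Tr e^{-tH_D}$. This Laplace transform is also the relaxation function considered in Ref.~\cite{AOI}. It equals $\int_0^\infty e^{-u}C_N(\epsilon\log(t/u))\,du$. Since $\kappa$ is Lipschitz (SM, Sec.~1), Theorem~\ref{T1} shows that for large $N$ it is
\be
\kappa(\epsilon\log t)+O(\epsilon\log(1/\epsilon)),\qquad t\ge1 .
\ee
The relaxation curve therefore measures the cluster density. For small $\epsilon$, Theorem~\ref{T2} covers a fraction of the modes close to $1-\kappa(s)$. When $d\ge2$, a fraction close to $\kappa(s_c)>0$ lies below the energy $E(s_c)$.

\emph{Summary.-} At low density the spectrum is described by the cluster density $\kappa$. For $s<s_c$ the modes are localized and the Green function decays at a rate set by $\mu$. We have not determined the spectral type for $s\ge s_c$: Theorem~\ref{T3}(b) gives very slow decay, not extended states. The sharpness of the rate $\mu(s)/\epsilon$ is proved for the Green function at most energies, not for each eigenmode. Because its error is additive, Theorem~\ref{T1} does not describe the Debye regime $E\to0$ at fixed $\epsilon$ discussed in Ref.~\cite{AKVOI}.

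\section*{Supplementary Material}

Constants $K,c>0$ may change from line to line and never depend on $\epsilon$ or $N$. Besides Eq.~(\ref{mu}), the proofs use three facts about percolation, all in Sec.~5.

(P1) For $s<s_c$, the probability that an $s$-cluster joins $B(0,1)$ to the complement of $B(0,r)$ decays exponentially in $r$ \cite{PenBook}.

(P2) For $d\ge2$ and $t>s_c$, whp the largest $t$-cluster of $X_D$ has at least $cN$ points and every other has $o(N)$ points \cite{PenBook}.

(P3) For $d\ge2$ and $t>s_c$, whp simple random walk on that largest cluster has inverse spectral gap at most $KR^2$ \cite{KMM}.

The function $T_s$ satisfies the triangle inequality, and $T_s(w,w')\le|w-w'|$. For $p,q\in X$,
\be
T_s(p,q)=\inf\sum_i(|p_i-p_{i+1}|-s)_+ , \label{chain}
\ee
over finite chains in $X$ from $p$ to $q$. One inequality follows by using straight segments. For the other, replace a path by the centers of the balls that it successively visits.

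\section*{1. Counting the eigenvalues}

We prove Theorem~\ref{T1}. Let $\cN(s)=\Tr\Pi_s$ be the number of $s$-clusters of $X_D$. Means of sums over pairs of points are computed by the Mecke formula. A ball centered in $D$, of radius $r\le\sqrt d\,R$, meets $D$ in volume at least $cr^d$.

If the spring $pq$ causes a merger, the open ball with diameter $pq$ contains no point of $X_D$. Hence, for $0\le t\le s$,
\be
\EE[\cN(t)-\cN(s)]\le KN\int_t^sr^{d-1}e^{-cr^d}dr\le KN(s-t). \label{lip}
\ee
Also $\cN(s)=\sum_p1/|\cC_s(p)|$, with clusters taken in $X_D$. By bounded convergence $\EE\,\cN(s)/N\to\kappa(s)$. Thus $\kappa$ is Lipschitz.

Since $1-P_s\le H_D/E(s)$,
\[
\Delta:=\Tr\Pi_s(1-P_s)\le\sum_{\cC}\frac{\langle1_\cC,H_D1_\cC\rangle}{|\cC|\,E(s)}\le\sum_{p,q\text{ in different }s\text{-clusters}}e^{-\beta(|p-q|-s)} .
\]
Such a pair has $r=|p-q|>s$. If $r\le3s/2$, the ball of radius $s/4$ around its midpoint contains no point of $X_D$. If $r>3s/2$, then $r-s\ge r/3$. Therefore
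\be
\EE\Delta\le KN\Big(\epsilon s^{d-1}e^{-cs^d}+\int_0^\infty r^{d-1}e^{-\beta r/3}dr\Big)\le KN\epsilon. \label{soft}
\ee

Next put $t=(s-3\epsilon\log\beta)_+$. We claim that
\be
\Tr P_s\le\cN(t)+4\epsilon\,n(D). \label{stiff}
\ee
This is trivial if $t=0$. Otherwise fix $p$, and choose a set $S\ni p$ of $j=\min(|\cC_t(p)|,\lceil\beta\rceil)$ points, connected by springs of length at most $t$. Let $f$ be a unit vector in the range of $P_s$. Each $q\in S$ is joined to $p$ by at most $\beta$ such springs, so the Cauchy--Schwarz inequality gives
\[
|f(p)-f(q)|^2\le\beta e^{\beta t}\langle f,H_Df\rangle\le\beta e^{-\beta(s-t)}=\epsilon^2 .
\]
Some $q\in S$ has $|f(q)|\le j^{-1/2}$. Thus $P_s(p,p)=\sup_f|f(p)|^2\le1/j+3\epsilon\le1/|\cC_t(p)|+4\epsilon$. Summing over $p$ proves Eq.~(\ref{stiff}).

Finally, $\Tr(P_s-\Pi_s)^2=\Tr P_s-\cN(s)+2\Delta$. By Eqs.~(\ref{lip})--(\ref{stiff}) its mean is at most $KN\epsilon\log\beta$. The same trace is the sum of the nonnegative numbers $\Tr P_s(1-\Pi_s)$ and $\Delta$, whose difference is $\Tr P_s-\cN(s)$. This gives the second assertion. \done

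\section*{2. The probability of a resonance}

We need an estimate of Wegner's type. It comes from rescaling all the random variables at once, a device used for random potentials by Klopp \cite{Wegner}.

\begin{lemma}\label{W}
Let $U$ be bounded and convex, with volume at most $A$, where $A\ge1$. For complex $z\ne0$ and $0<\eta\le1/2$,
\[
\PP\big(\mathrm{dist}(z,\mathrm{spec}\,H_U)\le\eta|z|\big)\le KA^2\sqrt{\epsilon\eta}.
\]
\end{lemma}

\emph{Proof.} The event requires an eigenvalue in $[E_-,E_+]$, where $E_\pm=|z|e^{\pm2\eta}$. We may assume that $0\in U$ and $h:=2\sqrt{\epsilon\eta}<1$. Condition on $n(U)=n$, and let $Y$ be the $n$ independent uniform points. The points $Y'=(1-h)Y$ are uniform in $(1-h)U\subset U$. The laws of $Y$ and $Y'$ are therefore within $dnh$ in total variation.

Let $F$ be the event that two points of $Y$ are within distance $h$. Outside $F$, passing to $Y'$ multiplies every spring by more than $e^{\beta h^2}=e^{4\eta}$. By the min-max principle, the $j$th eigenvalue then satisfies $E_j(Y')>E_+$ whenever $E_j(Y)\ge E_-$. So, conditionally on $n$,
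\[
\PP(E_j(Y)\ge E_-)\le\PP(E_j(Y)>E_+)+dnh+\PP(F).
\]
Sum over $j$ and average over $n$. The mean number of eigenvalues in $[E_-,E_+]$ is at most $dh\,\EE n^2+\EE[n1_F]\le KA^2(h+h^d)$. \done

\section*{3. Decay of the Green function on all scales}

We use multiscale analysis \cite{MSA}, arranged so that almost none of the initial decay rate is lost. Fix $0<s<s_c$, write $\mu=\mu(s)$, and fix $0<\theta\le\mu/18$. Define
\begin{gather*}
E_*=e^{-\beta s-\sqrt\beta},\qquad \theta_k=2^{-k}\theta,\qquad L_{k+1}=8L_k/\theta_{k+1},\\
m_0=(1-\theta)\beta\mu,\qquad m_{k+1}=m_k-4\beta\theta_k .
\end{gather*}
The length $L_0$ is chosen large depending on $d,s,\theta$. After that, $\beta\ge1/\theta$ is chosen large. Then
\begin{gather*}
32L_k\le L_{k+1}\le L_k^2,\qquad \theta_kL_k\ge\sqrt{L_k},\qquad \log L_k=O(k^2),\\
\beta-1\ge m_k\ge m_\infty:=\lim_k m_k\ge\beta(\mu-9\theta)\ge\beta\mu/2\ge1 .
\end{gather*}
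A convex set $U$ of diameter at most $2L_k$ is \emph{$k$-good at $z$} if $n(U)\le L_k^{d+1}$, $z\notin\mathrm{spec}\,H_U$, and
\be
|G_U(x,y;z)|<e^{\beta\theta_kL_k-m_k|x-y|}\qquad\text{for all }x,y\in X_U. \label{good}
\ee
Otherwise it is \emph{$k$-bad}. This property depends only on $X_U$.

Let $V$ be convex, possibly unbounded, and let $u$ be a polynomially bounded function on $X_V$. Put $Z_V(p)=\sum_{q\in X_V}e^{-|p-q|}$. Given $k$ and $z$, call $x\in X_V$ \emph{regular} if there is $w$ with $|x-w|\le\theta_kL_k$ such that $U=V\cap B(w,L_k)$ is $k$-good, and such that $(H_V-z)u=0$ and $Z_V\le e^{\sqrt{L_k}/4}$ on $X_U$.

\begin{lemma}\label{step}
Put $\alpha_k=e^{-\beta\theta_kL_k/2}$. At a regular point,
\be
|u(x)|\le\alpha_k\max_{y\in X_V}e^{-m_{k+1}|x-y|}|u(y)|. \label{one}
\ee
If all points outside a set $S$ are regular, then for every $x\in X_V$,
\be
|u(x)|\le\sup_{y\in X_V\cap S}e^{-m_{k+1}|x-y|}|u(y)|. \label{max}
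\ee
\end{lemma}

\emph{Proof.} The equation for $u$ on $X_U$ gives
\[
u(x)=\sum_{p\in X_U}\ \sum_{q\in X_V\setminus U}G_U(x,p;z)\,c_{pq}\,[u(q)-u(p)].
\]
The length $l=|x-p|+|p-q|$ is at least $|x-p|$, and at least $|x-q|\ge L_k/2$. Since $\beta\ge m_k+1$,
\[
|G_U(x,p;z)|\,c_{pq}\le e^{\beta\theta_kL_k-m_kl-|p-q|}\le e^{-\beta\theta_kL_k}e^{-m_{k+1}l}e^{-|p-q|}.
\]
Summing gives Eq.~(\ref{one}), because $2L_k^{d+1}e^{\sqrt{L_k}/4}\le1/\alpha_k$.

For Eq.~(\ref{max}), let $y$ maximize $e^{-m_{k+1}|x-y|}|u(y)|$. If $y$ is regular, Eq.~(\ref{one}) at $y$ shows that the maximum is at most $\alpha_k$ times itself, so $u=0$. Otherwise $y\in S$. \done

\begin{lemma}\label{msa}
Let $p_k$ be the supremum of $\PP(U\text{ is $k$-bad at }z)$ over convex $U$ of diameter at most $2L_k$ and complex $z$ with $|z|\ge E_*$. For a suitable $L_0$ and all large $\beta$, we have $p_k\le e^{-2^k}$ for every $k\ge0$.
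\end{lemma}

\emph{Proof.} We first show that $p_0$ can be made arbitrarily small. By translation, assume $U\subset B=B(0,2L_0)$. With probability tending to one as $L_0\to\infty$, we have $n(B)\le L_0^{d+1}$ and
\be
T_s(x,y)\ge\mu|x-y|-\theta L_0/2\qquad\text{for all }x,y\in B. \label{shape}
\ee
To get Eq.~(\ref{shape}), apply Eq.~(\ref{mu}) to the pairs of a $(\theta L_0/20)$-net of $B$, whose size does not depend on $L_0$, and use the Lipschitz property of $T_s$.

Fix $L_0$. We apply the Combes--Thomas argument \cite{CT} with the weight $\phi(p)=(1-\theta)\beta T_s(x,p)$. The matrix $e^\phi H_Ue^{-\phi}-H_U$ has entries $-c_{pq}(e^{\phi(p)-\phi(q)}-1)$. By Eq.~(\ref{chain}) they vanish when $|p-q|\le s$, and the norm of the matrix is at most $E_*\Sigma$, where
\[
\Sigma=\sum_{p,q\in X_B,\ |p-q|>s}e^{\sqrt\beta-\theta\beta(|p-q|-s)} .
\]
This finite sum tends to zero almost surely as $\beta\to\infty$. By Lemma~\ref{W}, with probability tending to one uniformly in $U$ and $z$, we have both $\Sigma\le1/4$ and $\mathrm{dist}(z,\mathrm{spec}\,H_U)>|z|/2$. A Neumann series then gives $\|e^\phi G_Ue^{-\phi}\|\le4/E_*$ for every $x$, whence
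\[
|G_U(x,y;z)|\le(4/E_*)\,e^{-(1-\theta)\beta T_s(x,y)} .
\]
For large $L_0$ we have $4/E_*<e^{\beta\theta L_0/2}$. With Eq.~(\ref{shape}) this gives Eq.~(\ref{good}) for $k=0$.

Now let $V$ be convex, of diameter at most $2L_{k+1}$. Take a $\theta_kL_k$-net of $V$ with at most $K\theta_k^{-2d}$ points. Call a net point $w$ bad if $V\cap B(w,L_k)$ is $k$-bad. Suppose that

(i) no two bad net points are more than $2L_k$ apart;

(ii) $n(V)\le L_{k+1}^{d+1}$ and $\|G_V\|\le e^{\beta L_k}$.

By independence, (i) fails with probability at most $K_1\theta_k^{-4d}p_k^2$, where $K_1=K_1(d)\ge1$. By a Poisson tail bound and Lemma~\ref{W} with $\eta=e^{-\beta L_k}/|z|\le e^{-L_k/2}$, (ii) fails with probability at most $e^{-L_k/5}$.

Under (i) and (ii), $Z_V\le n(V)\le e^{\sqrt{L_k}/4}$. Also, one ball $S_0$ of radius $3L_k$ contains every point whose nearest net point is bad. For $y'\in X_V\cap S_0$, apply Eq.~(\ref{max}) to $G_V(\cdot,y')$ with $S=B(y',6L_k)$. By symmetry of $G_V$,
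\[
|G_V(y',y)|\le\|G_V\|\,e^{6\beta L_k-m_{k+1}|y'-y|}\qquad\text{for all }y .
\]
The same bound is trivial when $|y'-y|\le2L_k$. Now apply Eq.~(\ref{max}) to $G_V(\cdot,y)$ with $S=S_0\cup B(y,2L_k)$. It gives $|G_V(x,y)|\le e^{7\beta L_k-m_{k+1}|x-y|}$ for all $x,y$. Since $7L_k<\theta_{k+1}L_{k+1}$, the set $V$ is $(k+1)$-good. Hence
\[
p_{k+1}\le K_1\theta_k^{-4d}p_k^2+e^{-L_k/5}.
\]
Let $q=\theta^{4d}2^{-4d-1}/K_1$. For large $L_0$, the bound $p_k\le q\,2^{-4dk}e^{-2^k}$ passes from $k$ to $k+1$, since each term above is at most half of the required bound. It holds for $k=0$ by the first part of the proof. \done

We now pass from one energy to all energies by counting endpoints. For other reductions of this kind see Ref.~\cite{ETV}.

\begin{lemma}\label{two}
Let $U,U'$ be disjoint convex sets of diameter at most $2L_k$. The probability that both are $k$-bad at some common real $E\ge E_*$ is at most $8L_k^{3d+3}e^{-2^k}$.
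\end{lemma}

\emph{Proof.} The energies $E\ge E_*$ at which $U$ is bad form a closed set. If $n=n(U)>L_k^{d+1}$, its only boundary point is $E_*$. Otherwise a boundary point is $E_*$, an eigenvalue, or an energy where equality holds in Eq.~(\ref{good}) for some $x,y$. Each $G_U(x,y;\cdot)$ is rational of degree at most $n$ and vanishes at infinity, so it takes a nonzero value at most $n$ times. There are thus at most $1+n+2n^3\le4L_k^{3d+3}$ boundary points.

If the bad sets of $U$ and $U'$ meet, their least common point is a boundary point of one of them. Condition on $X_U$ and apply Lemma~\ref{msa} to $U'$ at each boundary point for $U$. Then exchange $U$ and $U'$. \done

\section*{4. Localization of the eigenmodes}

We prove Theorem~\ref{T2}, in the larger interval $[E_*,\infty)$. Take $9\theta<\delta$, so that $m_\infty>m$.

\emph{Finite volume.} Let $k$ be the least integer with $2^k\ge(\log N)^2$. Then $L_k=N^{o(1)}$, and whp $Z_D\le n(D)\le2N\le e^{\sqrt{L_k}/4}$. Consider the sets $U_w=D\cap B(w,L_k)$ for $w\in\mathbb Z^d\cap D$. By Lemma~\ref{two}, whp no two of them with $|w-w'|>2L_k$ are bad at the same $E\ge E_*$.

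Let $\psi$ be a normalized eigenmode with such an eigenvalue, and let $x_\psi$ maximize $|\psi|$. By Eq.~(\ref{one}), $x_\psi$ is not regular, so the set $U_w$ with the nearest center is bad. All points outside $B(x_\psi,3L_k)$ are therefore regular. Equation~(\ref{max}) gives (b) with $r_N=3L_k$.

We also record a bound at fixed $z$ with $|z|\ge E_*$. By Lemmas~\ref{W} and \ref{msa}, whp all $U_w$ are good and $\|G_D\|\le e^{\sqrt R}$. Equation~(\ref{max}) with $S=B(y,2L_k)$ shows that, with probability tending to one uniformly in $z$,
\be
|G_D(x,y;z)|\le e^{-m_\infty|x-y|+o(R)}\qquad\text{for all }x,y\in X_D. \label{upper}
\ee

\emph{Infinite volume.} Write $B_k=B(0,L_k)$ and $Z=Z_{\RR^d}$. Let $\Omega_j$ be the event that

(i) $n(B(0,r))\le r^{d+1}$ for all $r\ge L_j$;

(ii) for all $k\ge j$ and $w\in\mathbb Z^d$ with $2L_k<|w|\le L_{k+3}$, the balls $B_k$ and $B(w,L_k)$ are never $k$-bad at the same $E\ge E_*$.

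By Lemma~\ref{two} and $\log L_k=O(k^2)$, we have $\PP(\Omega_j)\to1$ as $j\to\infty$, uniformly in large $\beta$. On $\Omega_j$ we have $Z(p)\le K(L_j+|p|)^{d+1}$. So the condition on $Z$ in the definition of a regular point holds for $k\ge j$ and $|p|\le2L_{k+3}$.

Work on $\Omega_j$, and let $u\ne0$ be a polynomially bounded pointwise solution of $Hu=Eu$ with $E\ge E_*$. If $B_k$ were $k$-good for infinitely many $k$, Eq.~(\ref{one}) would give $u=0$. Hence $B_k$ is $k$-bad for all large $k$. Whenever $k\ge j$ and $B_k$ is $k$-bad, all points with $3L_k<|x|<L_{k+3}/2$ are regular, and so
\be
|u(x)|\le\sup\big\{e^{-m_\infty|x-y|}|u(y)|:\ |y|\le3L_k\ \text{ or }\ |y|\ge L_{k+3}/2\big\}. \label{annulus}
\ee
Use this for $L_{k+1}\le|x|\le L_{k+2}$. The inner points have $|x-y|\ge|x|(1-3L_k/L_{k+1})$, and the outer points have $|x-y|\ge|x|+|y|/2$. Since $L_k/L_{k+1}\to0$, we obtain $|u(x)|\le K_ue^{-m|x|}$. Truncating $u$ shows that it lies in the domain of $H$, so $E$ is an eigenvalue.

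It remains to use the standard expansion in generalized eigenfunctions \cite{Simon}. Let $\nu_{xy}$ be the spectral measure of $H$ for $\delta_x,\delta_y$. The measure $\nu=\sum_x(1+|x|)^{-2d}\nu_{xx}$ is almost surely finite, and has the same null sets as the spectral resolution. For $\nu$-almost every $E$, the matrix $F_E(x,y)=d\nu_{xy}/d\nu$ is positive semidefinite and satisfies $\sum_x(1+|x|)^{-2d}F_E(x,x)=1$. It thus has a nonzero, polynomially bounded column. That column solves $Hu=Eu$ pointwise, because $E\,d\nu_{xy}=\sum_pH(x,p)\,d\nu_{py}$. So $\nu$-almost every $E\ge E_*$ belongs to the countable set of eigenvalues. This proves (a). \done

\section*{5. Calculation of the localization length}

We prove Theorem~\ref{T3}. We bound the Green function below at a negative energy, where it is positive, and transfer the bound to positive energies by subharmonicity. These steps adapt, respectively, Moser's logarithmic estimate and Herman's argument \cite{MH}. Here $x,y$ are the points in the theorem and $n=n(D)$, which is at most $2N$ whp.

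\emph{Negative energies.} Let $0<E\le1$ and $u=G_D(\cdot,y;-E)$. Then $u>0$ and $(H_D+E)u\ge0$. Divide the latter inequality by $u$ and sum over a set $S\subset X_D$. This gives
\be
\sum_{\{p,q\}\subset S}c_{pq}\left(\frac{u(p)}{u(q)}+\frac{u(q)}{u(p)}-2\right)\le E|S|+\sum_{p\in S,\ q\in X_D\setminus S}c_{pq}. \label{moser}
\ee
Put $f=\log u$. Taking $S=X_D$, and bounding $u(y)$ below by the contribution of the constant eigenmode, we get
\be
|f(p)-f(q)|\le\beta|p-q|+\log(n+2),\qquad f(y)\ge-\log n. \label{crude}
\ee

\emph{Transfer to positive energies.} Consider the probability measure
\[
\omega_E(dE')=\frac{\sqrt E\,dE'}{\pi\sqrt{E'}\,(E+E')},\qquad E'>0 .
\]
The rational function $\zeta\mapsto G_D(x,y;\zeta^2)$ has no poles in the open upper half plane. The Poisson--Jensen inequality at $\zeta=i\sqrt E$ reads
\be
\int\log|G_D(x,y;E')|\,\omega_E(dE')\ge\log G_D(x,y;-E). \label{jensen}
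\ee
Moreover $|G_D(x,y;E')|^{1/4}\le\sum_j|E_j-E'|^{-1/4}$, where $E_j$ are the eigenvalues. The integral of this sum is at most $KnE^{-1/4}$. By concavity of the logarithm, whp
\be
\int\log_+|G_D(x,y;E')|\,\omega_E(dE')\le4\log(1+KnE^{-1/4})=o(R). \label{plus}
\ee

\emph{Proof of (a).} Let $E=E(s)$ and fix $\eta>0$. For $p\in X$ put $W_p=e^s\sum_{q\in\cC_s(p)}Z(q)$, with the cluster taken in $X$. In Eq.~(\ref{moser}) let $S$ be the union of the $s$-clusters of $p$ and $q$ in $X_D$. Every spring leaving $S$ is longer than $s$, so the right side is at most $E(W_p+W_q)$. Hence, for $p,q\in X_D$,
\be
\epsilon|f(p)-f(q)|\le(|p-q|-s)_++\epsilon\log(2+W_p+W_q). \label{cost}
\ee

Let $\hat w$ be the point of $X$ nearest to $w$, and let $\mathbf e=(b-a)/|b-a|$. By Eq.~(\ref{mu}) we can fix $M$ with $\EE T_s(\hat0,\widehat{M\mathbf e})\le(\mu+\eta)M$. Regard the right side of Eq.~(\ref{cost}) as the cost of a step. Let $A_\epsilon(w)$ be the least cost of a chain from $\hat w$ to $\widehat{w+M\mathbf e}$ whose intermediate points lie in $X\cap B(w,\beta)$.

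The chain with one step shows that $A_\epsilon(0)$ is integrable. Indeed, by (P1) the cluster of $\hat0$ lies in a ball $B(0,r)$ whose random radius has finite mean. Then $W_{\hat0}\le e^s(1+r)^{2d}\sum_q(1+|q|)^{-2d}Z(q)$, and the last sum has finite mean.

By Eq.~(\ref{chain}), $A_\epsilon(0)$ decreases to $T_s(\hat0,\widehat{M\mathbf e})$ as $\epsilon\downarrow0$. Thus $\EE A_\epsilon(0)\le(\mu+2\eta)M$ for small $\epsilon$. Concatenate the optimal chains for $w=Ra+iM\mathbf e$, $0\le i<\lfloor R|b-a|/M\rfloor$. Whp the result lies in $D$, starts at $x$, and ends within $o(R)$ of $y$. The ergodic theorem and Eqs.~(\ref{crude}) and (\ref{cost}) give, whp,
\be
\epsilon\log G_D(x,y;-E)\ge-(\mu+3\eta)|x-y|. \label{lower}
\ee

Put $g(E')=\mu-\epsilon\gamma_N(E')$. By Eqs.~(\ref{jensen}) and (\ref{lower}), $\int g\,d\omega_E\ge-3\eta$ whp. Next use Eq.~(\ref{upper}), with $9\theta<\eta$, and Fubini's theorem. They show that $g\le\eta$ on $[E_*,\infty)$, apart from a set whose $\omega_E$-measure tends to zero in probability. Also $\omega_E([0,E_*])\le e^{-\sqrt\beta/2}\le\eta$ for small $\epsilon$. On these two exceptional sets use $g\le1+\epsilon\log_+|G_D|/|x-y|$ and Eq.~(\ref{plus}). We obtain $\int g_+\,d\omega_E\le3\eta$ whp, and so
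\[
\int|g|\,d\omega_E=2\int g_+\,d\omega_E-\int g\,d\omega_E\le9\eta .
\]
The density of $\omega_E$ on $[E,2E]$ is at least $c/E$, and $\eta$ was arbitrary. This proves (a).

\emph{Proof of (b).} Let $E=2E(s)$. Choose $t\in(s_c,s)$ with $(s-t)/(d+2)>(s-s_c)/(d+3)$, and let $\mathcal G$ be the largest $t$-cluster of $X_D$. Apply (P3) in the form of a Poincar\'e inequality. Then apply Eq.~(\ref{moser}) with $S=X_D$, using $e^r+e^{-r}-2\ge r^2$. Whp there is a number $\bar f$ such that
\[
\sum_{p\in\mathcal G}(f(p)-\bar f)^2\le KR^2\sum_{|p-q|\le t}(f(p)-f(q))^2\le KR^2Ne^{-\beta(s-t)} .
\]
Divide $D$ into $h^d$ equal cubes, where $h=\lceil e^{\beta(s-t)/(d+2)}\rceil$ does not depend on $N$. By (P2), whp each cube contains a cluster of at least $cN/h^d$ points, and this cluster is part of $\mathcal G$. Each cube thus contains a point with
\[
|f(p)-\bar f|\le KRh^{d/2}e^{-\beta(s-t)/2}\le KR/h .
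\]
By Eq.~(\ref{crude}), whp
\be
G_D(x,y;-E)\ge e^{-\sigma R},\qquad \sigma=K\beta/h. \label{super}
\ee
The choice of $t$ ensures that $\beta\sigma/\gamma_*\to0$ as $\epsilon\to0$. Equations~(\ref{jensen}), (\ref{plus}) and (\ref{super}) give $\int|\gamma_N|\,d\omega_E\le K\sigma$. The first assertion follows, since the density of $\omega_E$ on $[E/2,E]$ is at least $c/E$.

For the second, let $Q$ be the sum of $|\psi(x)\psi(y)|$ over the members of an orthonormal eigenbasis with eigenvalue at least $E(s)$. Put $g_0=G_D(x,y;-1/2)$. Equation~(\ref{upper}), used with any fixed subcritical radius, gives $g_0\le e^{-c\beta R}$ whp. The matrix $Y=(1+H_D)^{-1}$ has nonnegative entries, and $g_0=\sum_{i\ge0}2^{-i}Y^{i+1}(x,y)$. Hence $Y^{i+1}(x,y)\le2^ig_0$, and
\be
\big|[Y(1-Y)^j](x,y)\big|\le3^jg_0 . \label{powers}
\ee
For $E'\ge0$ put $\tau=E'/(1+E')$. A finite geometric series gives
\[
\frac1{E'+E}=\frac{1-\tau}{E}\sum_{j<J}\left(-\frac{(1-E)\tau}{E}\right)^j+\frac1{E'+E}\left(-\frac{(1-E)\tau}{E}\right)^J .
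\]
The last term has modulus at most $2^{-J}/E$ when $E'<E(s)=E/2$, and at most $E^{-J-1}$ always. Substitute $H_D$ for $E'$ and use Eq.~(\ref{powers}):
\[
G_D(x,y;-E)\le(3/E)^Jg_0+2^{-J}/E+E^{-J-1}Q .
\]
Take $J=\lceil2\sigma R\rceil$. For small $\epsilon$ the first two terms are $o(e^{-\sigma R})$ as $R\to\infty$. By Eq.~(\ref{super}), $Q\ge e^{-K\beta\sigma R}$ whp. One of the at most $2N$ terms of $Q$ is therefore at least $e^{-\gamma_*|x-y|}$. \done

\section*{6. Convergence of the RG modes}

We prove Theorem~\ref{T4}. If $P$ is the spectral projection of $H_U$ onto $[0,E]$, then
\be
\|P(\delta_p-\delta_q)\|^2\le E/c_{pq}, \label{dipole}
\ee
because $c_{pq}|f(p)-f(q)|^2\le E$ for unit vectors $f$ in the range of $P$.

\emph{A fixed finite configuration.} We recall this case \cite{Cameron}. Assume that all distances are distinct, and let $t>0$ differ from all of them. For a $t$-cluster $\cC$ we have $\|(1-P_t)1_\cC\|^2\le\langle1_\cC,H_U1_\cC\rangle/E(t)\to0$ as $\epsilon\to0$. With Eq.~(\ref{dipole}), this gives $P_t\to\Pi_t$. Taking $t$ just below and just above a merger length, we find a normalized eigenmode $\psi\to v$. These modes and the constant exhaust the eigenmodes. The eigenvalue of $\psi$ satisfies
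\be
E\langle\psi,1_{\cC_1}\rangle=\sum_{p\in\cC_1,\ q\notin\cC_1}c_{pq}[\psi(p)-\psi(q)]. \label{force}
\ee
Every spring in this sum except the merging one is longer than $\ell$, so $E/E_v\to1$. In particular, the ratio of consecutive positive eigenvalues diverges.

\emph{The infinite system.} We use the notation of Secs.~3 and 4. Fix $j$ so large that $\Lambda=L_{j+1}>4(s+2)/\mu$. By increasing $j$, we can ensure with probability arbitrarily close to one, uniformly in small $\epsilon$, that $\Omega_j$ holds and that the finitely many vectors $v$ in the theorem are supported in $B(0,\theta_jL_j)$. We work on this event. Each $o(1)$ below is bounded on it by a function of $X$ and $\epsilon$ that tends to zero almost surely as $\epsilon\to0$.

Take an orthonormal eigenbasis for the spectrum of $H$ in $[E_*,\infty)$. Call a member \emph{near} if, at its eigenvalue, $B_k$ is $k$-bad for every $k\ge j$. For $|x|\le\theta_jL_j$, Eq.~(\ref{one}) and Bessel's inequality give
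\[
\sum_{\psi\text{ not near}}|\psi(x)|^2\le\sum_{k\ge j}\alpha_k^2\sum_ye^{-2m_\infty|x-y|}\sum_\psi|\psi(y)|^2\le Z(x)\sum_{k\ge j}\alpha_k^2=o(1).
\]
The vector $v$ is a fixed linear combination of differences $\delta_p-\delta_q$ with $|p-q|\le s$. By Eq.~(\ref{dipole}), its projection onto $[0,E_*]$ is $o(1)$. Thus $v$ is within $o(1)$ of the span of the near modes.

By Eq.~(\ref{annulus}), a near mode obeys $|\psi(x)|\le e^{-m_\infty|x|/2}$ for $|x|\ge\Lambda$. Let $B=B(0,2\Lambda)$. Then $\|\psi-\psi1_B\|=o(1)$, and for $p\in X_B$,
\[
[(H_B-E)(\psi1_B)](p)=\sum_{q\notin B}c_{pq}[\psi(q)-\psi(p)] .
\]
If $|p|\le\Lambda$, use $c_{pq}\le e^{-m_\infty\Lambda-|p-q|}$. If $|p|>\Lambda$, use the decay of $\psi$. In both cases the sum has modulus at most $2Z(p)e^{-m_\infty\Lambda/2}=o(E_*)$.

By the finite case, for small $\epsilon$ at most one eigenvalue of $H_B$ lies in $[E/2,2E]$, and all others are at least $E_*/2$ away from $E$. Every near mode is therefore within $o(1)$ of an RG mode of $X_B$, up to a phase. The near modes are orthonormal, so distinct ones correspond to distinct RG modes. The RG modes of $X_B$ form a finite orthonormal family containing $v$. Since $v$ is almost in the span of the near modes, one near mode is within $o(1)$ of $v$, up to a phase.

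Equation~(\ref{force}) also holds for $H$, and dominated convergence gives $E/E_v=1+o(1)$. Letting $\epsilon\to0$ and then $j\to\infty$ completes the proof. \done

\end{document}
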